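# A SHORT PROOF AND A CORRECTION OF THE KAŇKOVÁ–HOUDA THEOREM ON STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Kaňková and Houda stated that, under Lipschitz and regularity assumptions, the empirical optimal value of a problem with second order dominance constraints converges at every rate $N^{-\beta}$ with $\beta<1/2-1/r$, provided the $s$-dimensional data have a finite moment of order $r>2$. As printed, the theorem has a three-line proof, because its regularity assumption cannot hold when dominance is imposed at all real thresholds.

We therefore also treat an arbitrary set of thresholds, such as a compact interval, where the assumptions can hold. One deterministic inequality and one elementary lemma give the stated rate whenever $\beta<1/s$, which is no restriction for $s\le2$. An example shows that this restriction cannot be removed for $s\ge3$. If the thresholds are bounded and the constraint function is also uniformly Lipschitz in the decision, a still shorter argument gives every $\beta<\min\{1/2,\,1-1/r\}$, for all $s$ and all $r>1$.

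*Keywords:* stochastic programming, empirical estimates, convergence rate, stochastic dominance, heavy tails

*Classification:* 90C15

## 1. INTRODUCTION

Consider a random vector $\xi$ in $\mathbb R^s$ with distribution function $F$ and support $Z_F$, a nonempty compact set $X\subset\mathbb R^n$, and functions $g_0,g:X\times Z_F\to\mathbb R$ and $Y:Z_F\to\mathbb R$. Fix a nonempty set of thresholds $U\subset\mathbb R$ and put

$$h(x,u,z):=[u-g(x,z)]^+-[u-Y(z)]^+,$$

$$X_F^\varepsilon:=\{x\in X\mid \mathbb E_Fh(x,u,\xi)\le\varepsilon\ \text{ for every } u\in U\},\qquad \varepsilon\in\mathbb R.$$

For $U=\mathbb R$, membership in $X_F^0$ means that $g(x,\xi)$ dominates $Y(\xi)$ in the second order. The choice $U=[a,b]$ is the usual relaxation of Dentcheva and Ruszczyński [3]. The problem is

$$\text{to find}\quad\varphi(F,X_F^0):=\inf\{\mathbb E_Fg_0(x,\xi)\mid x\in X_F^0\}.\tag{1}$$

Substituting an empirical distribution function $F^N$ for $F$ gives an estimate of this value. We ask for which $\beta>0$

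$$\mathbb P\big\{N^\beta|\varphi(F,X_F^0)-\varphi(F^N,X^0_{F^N})|>t\big\}\xrightarrow[N\to\infty]{}0\quad\text{for every }t>0.\tag{2}$$

Where measurability is not guaranteed, $\mathbb P$ means outer probability.

Relation (2) is the conclusion of Theorem 4.7 of Kaňková and Houda [10], the final result of that paper. Section 2 recalls this theorem and related work. Section 3 proves three short lemmas, and Section 4 proves the theorem, both as printed and in forms with satisfiable assumptions. Section 5 shows that the latter need a restriction when $s\ge3$. No result of [10] is used. The only outside tools in the proofs are textbook facts on sums of independent real random variables.

## 2. BRIEF HISTORICAL SURVEY

We work with the following system of assumptions.

**C.1**
- The functions $g_0(x,\cdot)$, $g(x,\cdot)$ and $Y$ are $L$-Lipschitz on $Z_F$ in the norm $\|\cdot\|_1$, for every $x\in X$.
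- The function $g_0(\cdot,z)$ is $L'$-Lipschitz on $X$ in the norm $\|\cdot\|_2$, for every $z\in Z_F$.

**C.2** $F^N$ is determined by the first $N$ terms of a sequence $\xi^1,\xi^2,\dots$ of independent copies of $\xi$.

**C.3** There are $\varepsilon_0,\hat C>0$ such that, for $|\varepsilon|\le\varepsilon_0$, the set $X_F^\varepsilon$ is nonempty and $\Delta[X_F^\varepsilon,X_F^0]\le\hat C|\varepsilon|$. Here $\Delta$ is the Hausdorff distance.

**Theorem 2.1.** (Kaňková and Houda [10, Theorem 4.7]) Let $U=\mathbb R$, let C.1–C.3 hold, and let $\mathbb E_F\|\xi\|_1^r<\infty$ for some $r>2$. Then (2) holds for $0<\beta<1/2-1/r$.

The statement in [10] has further assumptions, which we do not need: uniform continuity or convexity of $g_0$, absolutely continuous marginals, compactness of the sets $X_F^\varepsilon$, and a Hausdorff bound for all pairs of these sets. The Lipschitz property of $Y$ is stated there in Lemma 3.6, on which the theorem rests.

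The proof in [10] combines a Wasserstein stability bound, a truncation estimate for the integrated empirical process, a rate theorem for fixed feasible sets, and Hausdorff estimates for the random feasible set. Several of these steps are imported from earlier papers. Its starting point is the inequality

$$|\mathbb E_Ff-\mathbb E_Gf|\le L\sum_{i=1}^s\int_{-\infty}^{\infty}|F_i(y)-G_i(y)|\,\mathrm dy\tag{3}$$

for $L$-Lipschitz $f$, where $F_i,G_i$ are the marginals. This is valid when $F$ and $G$ share a copula [1], in particular for $s=1$, but it fails in general. Indeed, if $V$ is uniform on $[0,1]$, then $(V,V)$ and $(V,1-V)$ have equal marginals, while $f(z)=|z_1-z_2|$ has expectations $0$ and $1/2$. We do not use (3).

Exponential bounds for bounded Lipschitz integrands go back to Kaňková [9]. Wang and Ahmed [16] enclosed the empirical feasible set between a tightened and a relaxed true set, and Hu, Homem-de-Mello and Mehrotra [8] did so for dominance constraints. Lemma 3.1 below uses their idea. For convex dominance constrained problems, Liu and Xu [12] obtained stability from an error bound in semi-infinite programming, and Dentcheva and Römisch [2] derived a limit theorem from Hadamard differentiability.

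The closest work on heavy tails is that of Oliveira and Thompson [14]. They reach the rate $N^{-1/2}$ for finitely many constraints with random Hölder moduli, using chaining and self-normalization. A recent treatment of nonsmooth objectives on a fixed feasible set is [13]. The weaker conclusion (2) needs much less machinery than these results. The individual devices below are known, and we credit them where they appear.

## 3. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

For an integrable function $f$ on $Z_F$ write

$$D_Nf:=\frac1N\sum_{i=1}^Nf(\xi^i)-\mathbb E_Ff(\xi).$$

We discard the null event on which some $\xi^i$ lies outside $Z_F$. Under C.1, a finite moment of $\|\xi\|_1$ gives a finite moment of the same order for each $g_0(x,\xi)$ and each $h(x,u,\xi)$. When the first moment is finite, set

$$\delta_N:=\max\Big\{\sup_{x\in X}|D_Ng_0(x,\cdot)|,\ \sup_{x\in X,\,u\in U}|D_Nh(x,u,\cdot)|\Big\}.$$

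### 3.1. Stability

**Lemma 3.1.** Let C.1 and C.3 hold and let $\mathbb E_F\|\xi\|_1<\infty$. If $\delta_N\le\delta\le\varepsilon_0$, then

$$|\varphi(F^N,X^0_{F^N})-\varphi(F,X_F^0)|\le(1+L'\hat C)\,\delta.$$

*Proof.* Put $v(\varepsilon):=\inf\{\mathbb E_Fg_0(x,\xi)\mid x\in X_F^\varepsilon\}$. The objective is $L'$-Lipschitz, so C.3 gives $|v(\pm\delta)-v(0)|\le L'\hat C\delta$.

Passing from $F$ to $F^N$ changes each constraint by at most $\delta$, whence $X_F^{-\delta}\subset X^0_{F^N}\subset X_F^\delta$. The objective also changes by at most $\delta$. Therefore

$$v(\delta)-\delta\le\varphi(F^N,X^0_{F^N})\le v(-\delta)+\delta.\qquad\square$$

### 3.2. Empirical estimates

It remains to bound $\delta_N$. The next two lemmas are alternatives, and each case of Theorem 4.1 uses just one of them.

The first lemma uses Lipschitz dependence on the parameter. Subtracting one member of such a family makes all members bounded, so the tails of $F$ affect only a single sample mean. The use of a reference point is standard (cf. [14]), and the rest is the classical finite net argument.

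**Lemma 3.2.** Let C.2 hold, let $0<\beta<1/2$, and let $\Theta\subset\mathbb R^d$ be bounded. Let $f_\theta$, $\theta\in\Theta$, be integrable functions such that

1. $|f_\theta(z)-f_{\theta'}(z)|\le K\|\theta-\theta'\|_2$ for all $\theta,\theta'\in\Theta$ and $z\in Z_F$,
2. $N^\beta D_Nf_{\theta_0}\to0$ in probability for one $\theta_0\in\Theta$.

Then $N^\beta\sup_{\theta}|D_Nf_\theta|\to0$ in probability.

*Proof.* All the functions $f_\theta-f_{\theta_0}$ are bounded in absolute value by $B:=1+K\operatorname{diam}\Theta$. Choose a $1/N$-net $T_N\subset\Theta$ with at most $cN^d$ points, where $c$ depends only on $\Theta$. Then

$$\sup_{\theta\in\Theta}|D_Nf_\theta|\le|D_Nf_{\theta_0}|+\frac{2K}N+\max_{\theta\in T_N}|D_N(f_\theta-f_{\theta_0})|.$$

After multiplication by $N^\beta$, the first two terms tend to zero in probability. Hoeffding's inequality [7] states that $\mathbb P\{|D_Nf|>\eta\}\le2\exp\{-N\eta^2/(2B^2)\}$ whenever $|f|\le B$ and $\eta>0$. Hence, for $t>0$, the third term exceeds $tN^{-\beta}$ with probability at most

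$$2cN^d\exp\{-t^2N^{1-2\beta}/(2B^2)\}\xrightarrow[N\to\infty]{}0.\qquad\square$$

The second lemma uses only Lipschitz dependence on $z$. It is a weak form of known bounds on the empirical Wasserstein distance. The proof is a short version of the partition argument of Dudley [4] and Fournier and Guillin [5].

**Lemma 3.3.** Let C.2 hold, let $\mathbb E_F\|\xi\|_1^r<\infty$ with $r>2$, and let $0<\beta<\min\{1/s,\,1/2-1/r\}$. Then $N^\beta\sup_f|D_Nf|\to0$ in probability, where $f$ runs over all functions that are $1$-Lipschitz on $Z_F$ in $\|\cdot\|_1$.

*Proof.* Fix $\gamma$ with $\beta<\gamma<\min\{1/s,\,1/2-1/r\}$. Extend $f$ to the $1$-Lipschitz function $\inf_{y\in Z_F}\{f(y)+\|z-y\|_1\}$ on $\mathbb R^s$, and subtract a constant so that $f(0)=0$.

For $m\in\mathbb Z^s$ put $p_m:=\mathbb P\{\xi\in m+[0,1)^s\}$ and $w_m:=s+\|m\|_1$. Let $\mathcal Q_{k,m}$ be the partition of $m+[0,1)^s$ into $2^{ks}$ half-open cubes of side $2^{-k}$. With the coordinatewise rounding $q_k(z):=2^{-k}\lfloor2^kz\rfloor$, we have the uniformly convergent expansion

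$$f=f\circ q_0+\sum_{k\ge1}(f\circ q_k-f\circ q_{k-1}).$$

On each cube of $\mathcal Q_{k,m}$, the term with index $k\ge0$ is a constant of absolute value at most $2^{-k}w_m$. Thus

$$\sup_f|D_Nf|\le W_N:=\sum_{k\ge0}\sum_m2^{-k}w_m\sum_{Q\in\mathcal Q_{k,m}}|D_N\mathbf 1_Q|.$$

A cube $Q$ of probability $p$ satisfies

$$\mathbb E|D_N\mathbf 1_Q|\le\min\{2p,\sqrt{p/N}\}\le(2p)^{1-2\gamma}(p/N)^\gamma\le2N^{-\gamma}p^{1-\gamma}.$$

By concavity, the sum of the numbers $p^{1-\gamma}$ over $\mathcal Q_{k,m}$ is at most $2^{ks\gamma}p_m^{1-\gamma}$. Hence

$$\mathbb EW_N\le2N^{-\gamma}\Big(\sum_{k\ge0}2^{-k(1-s\gamma)}\Big)\Big(\sum_mw_mp_m^{1-\gamma}\Big).$$

The first series converges because $s\gamma<1$. For the second, put $\kappa:=(r(1-\gamma)-1)/\gamma$. Since $r(1-\gamma)>r/2+1>2$, we have $\kappa>1/\gamma>s$. Therefore

$$\sum_mw_mp_m^{1-\gamma}=\sum_m(w_m^rp_m)^{1-\gamma}(w_m^{-\kappa})^\gamma\le\sum_m(w_m^rp_m+w_m^{-\kappa})\le\mathbb E_F(2s+\|\xi\|_1)^r+\sum_mw_m^{-\kappa}<\infty.$$

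So $N^\beta\mathbb EW_N\to0$, and Markov's inequality completes the proof. $\square$

## 4. EMPIRICAL ESTIMATES IN OPTIMIZATION PROBLEMS

### 4.1. The case of the printed statement

*Proof of Theorem 2.1.* Since $Y(\xi)$ is integrable, dominated convergence gives, for every $x\in X$,

$$\mathbb E_Fh(x,u,\xi)\ge-\mathbb E_F[u-Y(\xi)]^+\xrightarrow[u\to-\infty]{}0.$$

Thus $X_F^\varepsilon=\emptyset$ for every $\varepsilon<0$. This contradicts C.3, so the theorem holds vacuously. $\square$

The proof uses only the familiar failure of Slater's condition, which motivates the relaxations in [3, 11, 12]. It settles the printed statement but says nothing about any actual problem. The substance of the theorem lies in the next subsection, where this contradiction is not used.

### 4.2. The case of a general set of thresholds

**Theorem 4.1.** Let C.1–C.3 hold and let $\mathbb E_F\|\xi\|_1^r<\infty$. Then (2) holds in each of the following cases:

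1. $U$ is arbitrary, $r>2$, $0<\beta<1/2-1/r$ and $\beta<1/s$;
2. $U$ is bounded, $g(\cdot,z)$ is Lipschitz on $X$ with a constant independent of $z\in Z_F$, $r>1$ and $0<\beta<\min\{1/2,\,1-1/r\}$.

*Proof.* Apply Lemma 3.1 with $\delta=tN^{-\beta}/(1+L'\hat C)$, which is at most $\varepsilon_0$ for large $N$. It bounds the probability in (2) by $\mathbb P\{N^\beta\delta_N>t/(1+L'\hat C)\}$. So it suffices to show that $N^\beta\delta_N\to0$ in probability.

In case 1, all the functions $g_0(x,\cdot)$ and $h(x,u,\cdot)$ are $2L$-Lipschitz, and Lemma 3.3 applies.

In case 2, apply Lemma 3.2 to $g_0$ with $\Theta=X$ and to $h$ with $\Theta=X\times U$. Both families are Lipschitz in the parameter, uniformly in $z$. For $r\ge2$, the second assumption of the lemma follows from Chebyshev's inequality. For $1<r<2$, it follows from the Marcinkiewicz–Zygmund law of large numbers [6, Chapter 6], which states that $N^{1-1/r}D_Nf\to0$ almost surely if $\mathbb E_F|f(\xi)|^r<\infty$. $\square$

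For $s\le2$ the condition $\beta<1/s$ is automatic, so case 1 is the full assertion of Theorem 2.1 for every set $U$. Case 2 gives a larger range of $\beta$ than Theorem 2.1, in every dimension.

**Remark 4.2.** Assumption C.3 holds under the usual convexity and Slater conditions, by an argument of Robinson [15]. Suppose that $X$ is convex, each $g(\cdot,z)$ is concave, and $\bar x\in X_F^{-\varepsilon_0}$. Let $-\varepsilon_0\le\varepsilon\le0\le\varepsilon'$ and $x\in X_F^{\varepsilon'}$. Since $h$ is convex in $x$,

$$(1-\lambda)x+\lambda\bar x\in X_F^\varepsilon\quad\text{for}\quad\lambda=\frac{\varepsilon'-\varepsilon}{\varepsilon'+\varepsilon_0}\le\frac{\varepsilon'-\varepsilon}{\varepsilon_0}.$$

This gives C.3 with any positive $\hat C\ge\operatorname{diam}X/\varepsilon_0$.

**Remark 4.3.** All real thresholds can be kept if the empirical constraint is slightly relaxed, as in [8]. Take the assumptions of case 1 with $U=\mathbb R$, but require C.3 only for $0\le\varepsilon\le\varepsilon_0$. Put $\delta=N^{-\beta}$. By Lemma 3.3, $\delta_N\le\delta$ with probability tending to one. On that event $X_F^0\subset X_{F^N}^\delta\subset X_F^{2\delta}$. Once $2\delta\le\varepsilon_0$, the argument of Lemma 3.1 then gives

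$$|\varphi(F^N,X_{F^N}^\delta)-\varphi(F,X_F^0)|\le(1+2L'\hat C)N^{-\beta}.$$

## 5. A COUNTEREXAMPLE

For $s\ge3$, the condition $\beta<1/s$ in case 1 cannot be weakened, and the Lipschitz assumption on $g(\cdot,z)$ in case 2 cannot be omitted. The construction uses Dudley's observation [4] that $N$ points cannot approximate a cube more finely than at scale $N^{-1/s}$.

**Proposition 5.1.** For every $s\ge3$ there is a problem with $U=[2,3]$ and $\xi$ uniform on $[0,1]^s$ that satisfies C.1–C.3 and for which (2) fails for every $\beta\ge1/s$.

*Proof.* The nonempty finite subsets of $[0,1]^s$ form a family of the cardinality of the continuum. Index them as $A_\tau$, $\tau\in[0,1]$, and put

$$d_\tau(z):=\min_{y\in A_\tau}\|z-y\|_\infty,\qquad\mu_\tau:=\mathbb E_Fd_\tau(\xi)\in[0,1].$$

For $x=(x_1,\tau)\in X:=[-1,1]\times[0,1]$ define

$$g_0(x,z):=x_1,\qquad g(x,z):=x_1+\mu_\tau-d_\tau(z),\qquad Y:=0.$$

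Then C.1 holds with $L=L'=1$. Since $|g|\le2$, we have $h=-g$ for $u\in U$. Consequently $X_F^\varepsilon=[-\varepsilon,1]\times[0,1]$ for $|\varepsilon|\le1$. So C.3 holds, and $\varphi(F,X_F^0)=0$.

Given the sample, choose $\tau$ with $A_\tau=\{\xi^1,\dots,\xi^N\}$. At $x=(-\mu_\tau,\tau)$, the function $g(x,\cdot)$ vanishes on the sample. Hence $x\in X^0_{F^N}$ and $\varphi(F^N,X^0_{F^N})\le-\mu_\tau$.

For $\rho=N^{-1/s}/4$, the set $\{d_\tau\le\rho\}$ has volume at most $N(2\rho)^s\le1/2$. Thus $\mu_\tau\ge\rho/2$, and for every sample

$$|\varphi(F,X_F^0)-\varphi(F^N,X^0_{F^N})|\ge N^{-1/s}/8.\qquad\square$$

In this example all moments are finite, and the further assumptions of [10] listed after Theorem 2.1 also hold. So Theorem 2.1 becomes false for $s\ge3$ if $\mathbb R$ is merely replaced by a compact interval.

## 6. CONCLUSION – DISCUSSION

The printed theorem is true because its assumptions are inconsistent. On a compact interval of thresholds, its assertion is true for $\beta<1/s$, and so holds in full for $s\le2$. Beyond that range it is false in general, and a uniform Lipschitz condition on $g(\cdot,z)$ restores it. In both cases of Theorem 4.1, the proof consists of the inclusion $X_F^{-\delta}\subset X^0_{F^N}\subset X_F^\delta$ and one uniform estimate of sample means.

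Case 2 also covers data with stable marginals of index $\nu\in(1,2)$, which the dominance result of [10] does not reach. Under the assumptions of that case, letting $r$ increase to $\nu$ gives (2) for every $0<\beta<1-1/\nu$. The question raised in [10] of how to choose the interval $[a,b]$ in applications is not addressed here.

## REFERENCES

[1] A. Alfonsi and B. Jourdain: A remark on the optimal transport between two probability measures sharing the same copula. arXiv:1307.4249, 2013.

[2] D. Dentcheva and W. Römisch: Stability and sensitivity of stochastic dominance constrained optimization models. SIAM J. Optim. *23* (2013), 1672–1688.

[3] D. Dentcheva and A. Ruszczyński: Optimization with stochastic dominance constraints. SIAM J. Optim. *14* (2003), 548–566.

[4] R. M. Dudley: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. *40* (1969), 40–50.

[5] N. Fournier and A. Guillin: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields *162* (2015), 707–738.

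[6] A. Gut: Probability: A Graduate Course. Springer, New York 2005.

[7] W. Hoeffding: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. *58* (1963), 13–30.

[8] J. Hu, T. Homem-de-Mello, and S. Mehrotra: Sample average approximation of stochastic dominance constrained programs. Math. Program. *133* (2012), 171–201.

[9] V. Kaňková: An approximative solution of stochastic optimization problem. In: Trans. 8th Prague Conf., Academia, Prague 1978, pp. 349–353.

[10] V. Kaňková and M. Houda: Thin and heavy tails in stochastic programming. Kybernetika *51* (2015), 3, 433–456.

[11] V. Kaňková and V. Omelčenko: Stochastic optimization problems with second order stochastic dominance constraints via Wasserstein metric. Kybernetika *54* (2018), 6, 1231–1246.

[12] Y. Liu and H. Xu: Stability analysis of stochastic programs with second order dominance constraints. Math. Program. *142* (2013), 435–460.

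[13] H. D. Nguyen, J. Westerhout, and X. Guo: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

[14] R. I. Oliveira and P. Thompson: Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints. arXiv:1705.00822, 2017.

[15] S. M. Robinson: An application of error bounds for convex programming in a linear space. SIAM J. Control *13* (1975), 271–273.

[16] W. Wang and S. Ahmed: Sample average approximation of expected value constrained stochastic programs. Oper. Res. Lett. *36* (2008), 515–519.
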